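\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\I}[1]{\mathbb{I}\left(#1\right)}
\newcommand{\pw}[1]{^{\langle #1\rangle}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tow}{\overset{w}{\to}}

\title{A Short Proof of the Limit Theorem for Competing Risks\\ under Power Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The larger of two independent sample maxima can converge, after power normalization, to a product of $p$-max stable laws, to a single such law, or to a left-truncated one. This is the main theorem of Hu, Wang, Constantinescu, Zhang and Ling (2023). We give a short proof by writing each maximum in the normalization of the other and applying Slutsky's theorem. One direction gives the product and the truncated limits from a single formula. The opposite direction gives the remaining limit. The proof uses no uniform convergence, and it shows that only the product case needs the two samples to be independent. Two examples explain how the original statement of the truncated case has to be read.
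\end{abstract}

\noindent\textbf{Key words:} extreme value theory; power normalization; competing risks; Slutsky's theorem

\section{Introduction}

Extreme value theory begins with the maximum $M_n$ of $n$ independent observations from one distribution function (d.f.) $F$. Under linear normalization, its non-degenerate limits are of Gumbel, Fr\'echet or Weibull type \citep{LLR}. More d.f.s have a limit under the power normalization of \citet{Pantcheva}; see \citet{MohanRavi}. Write
\[
x\pw{b}=|x|^{b}\sign(x),\qquad x\in\mathbb R,\ b\ge0,
\]
with $0\pw{b}=0$, so that $x\pw{0}=\sign(x)$. Up to a substitution $x\mapsto ax\pw{b}$ with $a,b>0$, every non-degenerate weak limit of $a_nM_n\pw{b_n}$, where $a_n,b_n>0$, is one of six \emph{$p$-max stable} laws:
\begin{align*}
H_{1,\alpha}(x)&=\exp\{-(\log x)^{-\alpha}\},\quad x>1; &
H_{3,\alpha}(x)&=\exp\{-(-\log|x|)^{-\alpha}\},\quad -1<x<0;\\
H_{2,\alpha}(x)&=\exp\{-(-\log x)^{\alpha}\},\quad 0<x<1; &
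H_{4,\alpha}(x)&=\exp\{-(\log|x|)^{\alpha}\},\quad x<-1;\\
H_{5}(x)&=\exp\{-1/x\},\quad x>0; &
H_{6}(x)&=\exp\{x\},\quad x<0.
\end{align*}
Here $\alpha>0$, and each d.f. is $0$ to the left of its interval and $1$ to the right. All six are continuous. We call the $p$-types in the left column \emph{positive} and those in the right column \emph{negative}, after the open half-line that carries their mass.

When observations come from several sources, the overall maximum is a maximum of maxima. For independent sources its d.f. is a product, and domains of attraction of products were studied by \citet{Resnick}. \citet{CaoZhang} developed a limit theory of such competing risks under linear normalization. \citet[Theorem 2.1]{Hu} treated power normalization and found three kinds of limit: accelerated (product), dominated and left-truncated. Their proof, the only earlier one known to us, factorizes the d.f. and follows one factor at a moving argument through seven cases.

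This paper gives a shorter proof of that theorem by working with the random variables themselves. The device is classical. Changing the normalization by Slutsky's theorem is the easy half of the convergence of types theorem; for that theorem see \citet[Theorem 1.2.3]{LLR} and, in the power setting, \citet[Lemma 2.1]{BarakatNigm}. \citet{Hu} note that their product case follows from the latter. They also describe the other two cases informally as dominance in probability and degeneration at a point. More recently, \citet{ZhangMiaoMao} compared two Gaussian maxima by writing one in the linear normalization of the other and applying Slutsky's theorem. Our contribution is the observation that the device gives the whole theorem, once it is used in both directions and the limiting constants may take boundary values.

Section \ref{sec:main} states the theorem and Section \ref{sec:disc} compares the two proofs. Section \ref{sec:ex} contains the examples. The proof is in the Appendix, followed by the textbook facts that it uses.

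\section{Main Results}\label{sec:main}

For $j=1,2$, let $M_{j,n_j}$ be the maximum of a sample of size $n_j$ from a d.f. $F_j$. From now on $M_n=\max(M_{1,n_1},M_{2,n_2})$. Limits are taken along a sequence of pairs with $\min(n_1,n_2)\to\infty$, and $\tow$ denotes weak convergence. Given constants $\alpha_{j,n_j},\beta_{j,n_j}>0$, put
\[
T_j(x)=\alpha_{j,n_j}\,x\pw{\beta_{j,n_j}},
\]
where the dependence on $n_j$ is suppressed. Each $T_j$ is strictly increasing and preserves signs. We assume that
\begin{equation}\label{eq:marg}
U_n:=T_1(M_{1,n_1})\tow U\sim H^{(1)},\qquad
V_n:=T_2(M_{2,n_2})\tow V\sim H^{(2)},
\end{equation}
where $H^{(1)}$ and $H^{(2)}$ are $p$-max stable, and that
\begin{equation}\label{eq:const}
\alpha_n:=\alpha_{1,n_1}\,\alpha_{2,n_2}^{-\beta_{1,n_1}/\beta_{2,n_2}}\to A\in[0,\infty],\qquad
\beta_n:=\frac{\beta_{1,n_1}}{\beta_{2,n_2}}\to B\in[0,\infty].
\end{equation}
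Let $\gamma=\sup\{x:H^{(1)}(x)<1\}$. The two samples may depend on each other unless independence is stated.

\begin{theorem}[cf.\ {\citealp[Theorem 2.1]{Hu}}]\label{thm}
Suppose that \eqref{eq:marg} and \eqref{eq:const} hold.
\begin{itemize}
\item[(i)] If the two samples are independent and $0<A,B<\infty$, then
\[
\pk{T_2(M_n)\le x}\to H^{(1)}\big(Ax\pw{B}\big)H^{(2)}(x),\qquad x\in\mathbb R.
\]
\item[(ii)] Each of the conditions a)--d) below implies $\pk{M_{1,n_1}<M_{2,n_2}}\to1$ and
\[
\pk{T_2(M_n)\le x}\to H^{(2)}(x),\qquad x\in\mathbb R.
\]
\begin{itemize}
\item[a)] $H^{(2)}$ is positive and $H^{(1)}$ is negative.
\item[b)] $H^{(2)}$ is positive, $H^{(1)}$ has the $p$-type of $H_{1,\alpha}$ or $H_5$, and $A=\infty$, $B<\infty$.
\item[c)] $H^{(2)}$ is positive, $H^{(1)}$ has the $p$-type of $H_{2,\alpha}$, and either $\gamma\le A<\infty$, $B=0$, or $A=\infty$, $B<\infty$.
\item[d)] Both laws are negative, and either $0\le A\le-\gamma$, $B=0$, or $A=0$, $B<\infty$.
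\end{itemize}
\item[(iii)] Let $B=\infty$ and $(\log\alpha_n)/\beta_n\to-C$ with $C\in\mathbb R$. Put $x_0=\e^{C}$ if $H^{(1)}$ is positive and $x_0=-\e^{C}$ if it is negative. Then $T_2(M_n)\tow\max(x_0,V)$, that is,
\[
\pk{T_2(M_n)\le x}\to H^{(2)}(x)\,\I{x>x_0},\qquad x\ne x_0.
\]
\end{itemize}
\end{theorem}

\begin{remark}
\citet{Hu} assume independence in all three parts. In (iii) they also require that $C>0$, that the two laws have the same sign, and that $x_0$ lies in the interior of the support of $H^{(2)}$. The last three conditions are not needed, and independence is needed only in (i).
\end{remark}

\begin{remark}\label{rem:reading}
Two points in the original wording of (iii) call for care. First, the condition $A=0$, $B=\infty$ appears there in parentheses. We take $B=\infty$ as a hypothesis, as the original proof does. Without it the conclusion is false (Example \ref{ex1}). Second, the point $x=x_0$ is not explicitly excluded there. The convergence must be understood as weak convergence, since the displayed formula can fail at the jump (Example \ref{ex2}).
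\end{remark}

\section{Discussions}\label{sec:disc}

\subsection{Comparison of the Two Proofs}

The proof in \citet[Appendix A.1]{Hu} is elementary and has three stages. It uses independence to factorize $\pk{T_2(M_n)\le x}$. It then uses uniform convergence of d.f.s to replace the first factor by $H^{(1)}(\alpha_nx\pw{\beta_n})$. Finally, it finds the limit of that expression separately in (i), in the four parts of (ii), and for the two signs in (iii).

The proof below has only two limits to compute, \eqref{eq:first} and \eqref{eq:second}, and each is obtained by substituting the limiting constants into a continuous function. Part (iii), for either sign, is the computation for (i) with exponent $1/B=0$. Conditions b)--d) are its mirror image: now the second maximum collapses to a constant on the scale of the first. That constant is at least $\gamma$, which is the endpoint condition pointed out in \citet[Remark 2.1]{Hu}. Condition a) is only a comparison of signs. A constant limit can be coupled with another limit in just one way, which explains why independence is not needed in these cases.

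The only properties of $H^{(1)}$ and $H^{(2)}$ that enter are that each is continuous and is carried by $(0,\infty)$ or $(-\infty,0)$.

\subsection{Minima of Competing Risks}

Since $T_2$ is odd, the minimum of the reflected samples satisfies $T_2(-M_n)=-T_2(M_n)$. Reflecting the limits in Theorem \ref{thm} therefore gives the result for minima in \citet[Corollary 3.1]{Hu}, again without independence in parts (ii) and (iii).

\section{Examples}\label{sec:ex}

The following examples justify Remark \ref{rem:reading}. They are not used in the proof.

\begin{example}[Fr\'echet and Fr\'echet]\label{ex1}
Take independent samples from $F_1=F_2=H_5$, with $\alpha_{j,n_j}=1/n_j$, $\beta_{j,n_j}=1$ and $n_1=2n_2$. Then $H^{(1)}=H^{(2)}=H_5$, $\alpha_n=1/2$ and $\beta_n=1$. Hence $(\log\alpha_n)/\beta_n=-\log2<0$, although $B=1$. Here
\[
\pk{T_2(M_n)\le x}=\e^{-3/x},\qquad x>0,
\]
which is not truncated at $x_0=2$.

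If instead $n_1=n_2$ and the two samples coincide, then $A=B=1$ but the limit is $H_5$ rather than $H_5^2$. So independence cannot be dropped from (i).
\end{example}

\begin{example}[Fr\'echet and log-Fr\'echet]\label{ex2}
This is a variant of \citet[Example 4.3]{Hu}. Take independent samples from $F_1=H_5$ and $F_2=H_{1,1}$, with $T_1(x)=x/n_1$ and $T_2(x)=x\pw{1/n_2}$. Then $H^{(j)}=F_j$, $\alpha_n=1/n_1$ and $\beta_n=n_2$. Let $n_1=\lceil c\,\e^{n_2}\rceil$ with $c>0$. All the original hypotheses of (iii) hold, with $A=0$, $B=\infty$, $C=1$ and $x_0=\e$. However,
\[
\pk{T_2(M_n)\le \e}=\exp\{-n_1\e^{-n_2}\}\,H^{(2)}(\e)\to \e^{-c}H^{(2)}(\e).
\]
The limit at $x_0$ can thus be any number strictly between $0$ and $H^{(2)}(x_0)$.
\end{example}

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm}}

By the definitions in \eqref{eq:const},
\[
T_1(x)=\alpha_n\,T_2(x)\pw{\beta_n},\qquad
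T_2(x)=\alpha_n^{-1/\beta_n}\,T_1(x)\pw{1/\beta_n}.
\]
Consider the map $(a,b,y)\mapsto ay\pw{b}$ from $[0,\infty]\times[0,\infty)\times\mathbb R$ to $[-\infty,\infty]$, with value $0$ at $y=0$. It is continuous wherever $y\neq0$, because $y\pw{b}$ is continuous, finite and non-zero there. Since $U,V\ne0$ almost surely, Slutsky's theorem (Lemma \ref{lem}) justifies the limits \eqref{eq:first} and \eqref{eq:second} below.

\medskip
\noindent\underline{Cases (i) and (iii).} In (i), set $C=-(\log A)/B$. In both cases $\alpha_n^{-1/\beta_n}\to\e^{C}$ and $1/\beta_n\to1/B<\infty$, so
\begin{equation}\label{eq:first}
T_2(M_{1,n_1})=\alpha_n^{-1/\beta_n}\,U_n\pw{1/\beta_n}\tow W:=\e^{C}\,U\pw{1/B}.
\end{equation}
In (i), $W$ has d.f. $H^{(1)}(Ax\pw{B})$ and the samples are independent. In (iii), $W=\e^C\sign(U)$ is the constant $x_0$. Either way, Lemma \ref{lem} gives
\[
T_2(M_n)=\max\big(T_2(M_{1,n_1}),V_n\big)\tow\max(W,V)
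\]
with $W$ and $V$ independent. The limit has d.f. $\pk{W\le x}H^{(2)}(x)$, which proves both claims.

\medskip
\noindent\underline{Case (ii).} Fix a real $t<\gamma$. We first show that $\pk{T_1(M_{2,n_2})\le t}\to0$. Under a) we have $t<0$, so this probability is at most $\pk{V_n\le0}\to0$. Under b)--d) it follows from
\begin{equation}\label{eq:second}
T_1(M_{2,n_2})=\alpha_n\,V_n\pw{\beta_n}\tow A\,V\pw{B}=A\sign(V)\ge\gamma.
\end{equation}
Here $B<\infty$, and the equality holds because $B=0$ or $A\in\{0,\infty\}$. The inequality reads $A\ge\gamma$ in b) and c), and $-A\ge\gamma$ in d), where $\gamma\le0$; so it holds by hypothesis. Since $T_1$ is increasing,
\[
\pk{M_{1,n_1}\ge M_{2,n_2}}\le\pk{U_n>t}+\pk{T_1(M_{2,n_2})\le t}\to1-H^{(1)}(t).
\]
Let $t\uparrow\gamma$. By continuity of $H^{(1)}$, the probability on the left tends to $0$. Outside that event $T_2(M_n)=V_n$, so $T_2(M_n)\tow V$. \hfill$\Box$

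\subsection{Standard Facts on Weak Convergence}

The proof uses only the following facts, which are Theorems 2.8, 3.9 and 2.7 of \citet{Billingsley}. Slutsky's theorem is (1) with $X$ constant, followed by (2).

\begin{lemma}\label{lem}
Let $X_n\tow X$ and $Y_n\tow Y$ be random elements of separable metric spaces, with $X_n$ and $Y_n$ defined on the same probability space.
\begin{itemize}
\item[(1)] If $X_n$ and $Y_n$ are independent for every $n$, or if $X$ is almost surely constant, then $(X_n,Y_n)\tow(X,Y)$, where $X$ and $Y$ are taken independent.
\item[(2)] If $h$ is a measurable map into a metric space and $X$ is almost surely a continuity point of $h$, then $h(X_n)\tow h(X)$.
\end{itemize}
\end{lemma}

\end{document}
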